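\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{(n)}}
\newcommand{\nn}[1]{\|#1\|_{(n)}}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{A short proof of the consistency of SingBoost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SingBoost is a variant of $L_2$-Boosting in which every $M$-th column is selected by an arbitrary target loss. Werner and Ruckdeschel proved that it is estimation consistent in very high dimensions under a Corr-min condition. We derive their theorem from the Cauchy--Schwarz inequality, the divergence of the harmonic series and Hoeffding's inequality. No auxiliary algorithm and no rate theorem from greedy approximation is needed, and the selection rule is used in a single iteration only. As a consequence, the Corr-min condition can be dropped for $M\ge2$, and polynomially many iterations are allowed. The same argument covers fixed designs. There we show by an example that the stated prediction theorem needs a lower bound on the number of iterations, and we prove the corrected version.
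\end{abstract}

\section{Introduction}

In applications such as risk-based auditing, models are judged by a ranking loss, which has no useful gradient. \citet{WR} designed SingBoost for this situation. It fits simple least squares models to the residuals, as $L_2$-Boosting does, but periodically lets the target loss decide which column is used. Their main theorem \citep[Thm.~6.1]{WR} says that SingBoost is estimation consistent for random designs with almost exponentially many columns. We give a short and complete proof of it.

The original proof modifies that of \citet[Thm.~1]{bu06}. It runs an auxiliary algorithm in the population space, compares it with the sample algorithm at the cost of a factor $2.5^m$ after $m$ iterations, and invokes the convergence rate of the weak greedy algorithm \citep{tem}. For plain $L_2$-Boosting, \citet[Thm.~12.2]{bvdg} and \citet{san} work on the sample directly. They still rely on the method of \citet{dvt}, which couples two nonlinear recursions, one for the error and one for the $l_1$-norm. See \citet{st} for a recent account of that method.

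Consistency does not require any of these recursions. The squared step lengths have a bounded sum, so some step $k$ is much shorter than $k^{-1/2}$, while the coefficients built up to then have $l_1$-norm $\mathcal O(k^{1/2})$. Up to noise, the product of these two quantities bounds the error at that moment, and later iterations cannot increase the residual sum of squares.

This mechanism has a history. Selecting a short step from a square-summable sequence goes back to \citet{jones}. It also underlies the criterion of \citet{tem} for convergence to a fixed noiseless target, which already tolerates non-greedy steps. The closest arguments to ours are those of \citet{brz} and \citet{bt}, where a harmonic sum gives the numerical rate $(\ln m)^{-1/2}$ for Boosting with convex losses and, in the second paper, the consistency of AdaBoost. The $l_1$-bound appears in \citet[Lem.~8]{san} and \citet{fgm}. Our contribution is to reduce the SingBoost theorems to one deterministic inequality of this kind, Lemma~\ref{key}, and to draw the consequences for their assumptions.

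Section~\ref{prelim} describes the algorithm. Section~\ref{asy} states the main theorem and then corrects its fixed design companion. After a brief conclusion, Section~\ref{proofs} gives the proofs.

\section{Preliminaries}\label{prelim}

Let $Y=X\beta+\epsilon\in\R^n$, where $X\in\R^{n\times p}$ has rows $X_i$ and columns $X_{\cdot,j}$. We write $\ip{u}{w}=n^{-1}\sum_iu_iw_i$ and $\nn{\cdot}$ for the associated norm. Put $s_j=\nn{X_{\cdot,j}}$ and $g_j=X_{\cdot,j}/s_j$. (A zero column has $g_j=0$ and causes no update.) For $u\in\R^n$ and $v\in\R^p$ let
\[
\|u\|_*=\max_j|\ip{u}{g_j}|,\qquad \|v\|_s=\sum_js_j|v_j| .
\]
Thus $\|v\|_s=\|v\|_1$ for standardized columns. Since $Xv=\sum_js_jv_jg_j$,
\begin{equation}\label{holder}
|\ip{u}{Xv}|\le\|u\|_*\|v\|_s .
\end{equation}

\subsection{Boosting with singular iterations}

Fix a step size $\kappa\in\,]0,1]$. Starting from $\hat\beta^{(0)}=0$, iteration $k$ selects a column $j_k$ and adds $\kappa$ times the least squares fit of the residual on that column:
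\begin{equation}\label{scheme}
r_{k-1}=Y-X\hat\beta^{(k-1)},\qquad c_k=\ip{r_{k-1}}{g_{j_k}},\qquad
\hat\beta^{(k)}=\hat\beta^{(k-1)}+\frac{\kappa c_k}{s_{j_k}}\,e_{j_k}.
\end{equation}
Here $e_j$ is the $j$-th unit vector. In the \textbf{singular} iterations $k=1,M+1,2M+1,\dots$, the column is chosen by a target loss $\tilde L$. All other iterations are $L_2$-Boosting steps, for which $|c_k|=\|r_{k-1}\|_*$. This is SingBoost with least squares baselearners, the version analyzed in \citet[Sec.~6]{WR}. We assume nothing about $\tilde L$. The coefficient error is denoted by
\[
v_k=\beta-\hat\beta^{(k)},\qquad\text{so that}\qquad r_k=Xv_k+\epsilon .
\]

\subsection{The Corr-min condition}

\begin{Def}\label{greedy}
Let $a\in\,]0,1]$. Iteration $k$ is \textbf{$a$-greedy} if
\begin{equation}\label{corrmin}
|\ip{u}{g_{j_k}}|\ge a\|u\|_*
\end{equation}
holds for $u=Xv_{k-1}$ or for $u=r_{k-1}$.
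\end{Def}

The Corr-min condition of \citet{WR} requires \eqref{corrmin} in every iteration, for a vector which they call the empirical residual. In the notation of \citet{bu06} this vector is $Xv_{k-1}$, whereas the observable residual is $r_{k-1}$. Definition~\ref{greedy} admits both readings. Every $L_2$-Boosting step is $1$-greedy.

\section{Consistency of SingBoost}\label{asy}

From now on $p=p_n$ and $\beta=\beta_n$. We write $f_n(x)=x\beta_n$ and $\hat f_n^{(m)}(x)=x\hat\beta^{(m)}$ for a row vector $x$.

\subsection{Random design}

\begin{thm}[\textbf{Estimation consistency}]\label{main}
Let the rows $X_i$ be i.i.d.\ with $\E[X_{i,j}^2]=1$ for all $j$. Let the errors $\epsilon_i$ be i.i.d., centered and independent of the rows. Suppose that
\begin{description}
\item[(E1)] $p_n=\mathcal O(\exp(Cn^{1-\xi}))$ for some $\xi\in\,]0,1[$ and $C>0$,
\item[(E2)] $B:=\sup_n\|\beta_n\|_1<\infty$,
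\item[(E3)] $|X_{i,j}|\le A$ for a constant $A$ and all $i,j,n$,
\item[(E4$'$)] $\E[\epsilon_1^2]<\infty$,
\end{description}
and that either $M\ge2$ or
\begin{description}
\item[(E5)] for some $a\in\,]0,1]$ and all $n$, every iteration is $a$-greedy.
\end{description}
Let $X_0$ be an independent new row. If $m_n\to\infty$ and $m_n=o(n^{\xi/2})$, then
\[
\E_{X_0}\big[|\hat f_n^{(m_n)}(X_0)-f_n(X_0)|^2\big]
=\OP\big((\ln m_n)^{-1/2}+m_nn^{-\xi/2}\big)=o_P(1).
\]
\end{thm}

\begin{rem}[\textbf{Comparison of the statements}]
Theorem~\ref{main} contains \citet[Thm.~6.1]{WR}. That theorem assumes (E5) for every $M$, requires an error moment of order greater than $4/\xi$ in place of (E4$'$), and lets $m_n\to\infty$ sufficiently slowly.
\end{rem}

\subsection{Fixed design}

For a deterministic matrix $X$ with $p_n\ge2$, consider the conditions
\begin{description}
\item[(P1)] $\ln(p_n)/n\to0$,
\item[(P2)] $\|\beta_n\|_1=o(\sqrt{n/\ln p_n})$,
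\item[(P3)] $s_j=1$ for all $j$, and $\sup_n\nn{X\beta_n}<\infty$,
\item[(P4)] the $\epsilon_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$.
\end{description}
According to \citet[Thm.~6.4]{WR}, these and (E5) imply $\nn{Xv_{m_n}}^2=o_P(1)$ whenever $m_n\to\infty$ and $m_n=o(\sqrt{n/\ln p_n})$. For unbounded $\|\beta_n\|_1$ this can fail.

\begin{ex}[\textbf{Too few iterations}]\label{counter}
Let $p_n=\lceil\sqrt n\,\rceil$, $X^TX/n=I$ and $\beta_{n,j}=\tau/\sqrt{p_n}$ for all $j$, with $\tau>0$ fixed and Gaussian errors. Then $\nn{X\beta_n}=\tau$ and $\|\beta_n\|_1=\tau\sqrt{p_n}$, so (P1)--(P4) hold. Whatever the selection rule, $\hat\beta^{(m)}$ has at most $m$ non-zero entries. Hence
\[
\nn{Xv_m}^2\ge\tau^2(1-m/p_n),
\]
and the right side tends to $\tau^2$ for every sequence $m=m_n=o(\sqrt{n/\ln p_n})$.

Condition (E5) does not exclude this example. If $\tilde L$ is the squared loss, then \eqref{corrmin} always holds with $a=1$ and $u=r_{k-1}$. With probability tending to one, it also holds with $a=1/2$ and $u=Xv_{k-1}$ for all $k\le p_n$. Indeed, an unused column gives $\|Xv_{k-1}\|_*\ge\tau/\sqrt{p_n}$, and the selected column misses this maximum by at most $2\|\epsilon\|_*=\OP(\sqrt{\ln(p_n)/n})$.
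\end{ex}

\begin{thm}[\textbf{Prediction consistency}]\label{fixed}
Assume (P1)--(P4), and either $M\ge2$ or (E5). If
\begin{equation}\label{window}
\frac{m_n}{1+\|\beta_n\|_1^2}\to\infty\qquad\text{and}\qquad m_n=o\Big(\frac n{\ln p_n}\Big),
\end{equation}
then $\|X(\hat\beta^{(m_n)}-\beta_n)\|_2^2/n=o_P(1)$.
\end{thm}

\begin{rem}[\textbf{Number of iterations}]
By (P1) and (P2), sequences satisfying \eqref{window} always exist. For bounded $\|\beta_n\|_1$, they include all sequences admitted in \citet[Thm.~6.4]{WR}. Divergence in the first condition cannot be replaced by a large constant $L$: for $\tau^2=1/(2L)$, the error in Example~\ref{counter} is at least $1/(4L)$ as long as $m\le L\|\beta_n\|_1^2$. For plain $L_2$-Boosting with random design, the same range of $m_n$ occurs in \citet[Cor.~2]{san}.
\end{rem}

\section{Conclusion}

A singular iteration, like any least squares step, lowers the residual sum of squares by at least its squared length. Nothing else is needed from it, provided that the reciprocals of the indices of the greedy iterations have a large sum. For $M\ge2$, SingBoost is therefore consistent for every target loss. Our bound decays only logarithmically in $m$, so it does not replace the polynomial rates that \citet{san} obtains for $L_2$-Boosting.

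\section{Technical proofs}\label{proofs}

The following lemma is deterministic and contains the whole analysis of the algorithm.

\begin{lem}\label{key}
Let $K\subset\{1,\dots,m\}$ be a non-empty set of $a$-greedy iterations of \eqref{scheme} with $\min K\ge\|\beta\|_s^2$. Put $H=\sum_{k\in K}1/k$, $T=1+\nn{Y}$ and $\Delta=\|\epsilon\|_*$. Then
\[
\|v_m\|_s\le T\sqrt m\qquad\text{and}\qquad
\nn{Xv_m}^2\le\frac{T^2}{a\sqrt{\kappa H}}+\frac{5T}{a}\sqrt m\,\Delta .
\]
\end{lem}

\begin{proof}
From $r_l=r_{l-1}-\kappa c_lg_{j_l}$ we get $\nn{r_{l-1}}^2-\nn{r_l}^2=\kappa(2-\kappa)c_l^2\ge\kappa c_l^2$. So $\nn{r_l}$ is non-increasing, and
\begin{equation}\label{energy}
\kappa\sum_{l\le m}c_l^2\le\nn{Y}^2 .
\end{equation}
Choose $k\in K$ for which $kc_k^2$ is smallest. Then $kc_k^2H\le\sum_{l\in K}c_l^2$, so $\sqrt k\,|c_k|\le T/\sqrt{\kappa H}$. By Cauchy--Schwarz and \eqref{energy},
\[
\|v_l\|_s\le\|\beta\|_s+\kappa\sum_{i\le l}|c_i|\le\sqrt k+\sqrt l\,\nn{Y}\qquad(0\le l\le m).
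\]
In particular, $\|v_{k-1}\|_s\le T\sqrt k$ and $\|v_m\|_s\le T\sqrt m$.

Since $Xv_{k-1}=r_{k-1}-\epsilon$, either form of \eqref{corrmin} gives $a\|Xv_{k-1}\|_*\le|c_k|+\Delta$. Hence, by \eqref{holder},
\[
\nn{Xv_{k-1}}^2\le\|Xv_{k-1}\|_*\|v_{k-1}\|_s
\le\frac{T\sqrt k}{a}\,(|c_k|+\Delta)
\le\frac{T^2}{a\sqrt{\kappa H}}+\frac Ta\sqrt m\,\Delta .
\]
Finally, expand $\nn{r_m}^2\le\nn{r_{k-1}}^2$ and use \eqref{holder} again:
\[
\nn{Xv_m}^2-\nn{Xv_{k-1}}^2\le2\ip{\epsilon}{X(v_{k-1}-v_m)}\le4T\sqrt m\,\Delta .
\]
Adding the last two displays proves the claim, as $a\le1$.
\end{proof}

We apply the lemma to the set $K$ of all $a$-greedy iterations in $\{b,\dots,m\}$, where $b\ge\|\beta\|_s^2$ is a positive integer and $m>b+1$. Of any two consecutive iterations at least one is $a$-greedy, both under (E5) and, with $a=1$, for $M\ge2$. Therefore
\begin{equation}\label{harm}
2H\ge\sum_{k=b+1}^m\frac1k\ge\ln\frac m{b+1}.
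\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\rho_n=\sqrt{\ln(2p_n)/n}$, which is $\mathcal O(n^{-\xi/2})$ by (E1). For independent $Z_i$ and constants $z_i\ge|Z_i|$, the inequality of \citet{hoe} states that
\[
P\Big(\Big|\frac1n\sum_i(Z_i-\E Z_i)\Big|>t\nn{z}\Big)\le2e^{-nt^2/2}\qquad(t>0).
\]
For $t=\lambda\rho_n$ with $\lambda\ge2$, a union of at most $p_n^2$ such events has probability at most $2^{2-\lambda^2/2}$. Apply this to $Z_i=X_{i,j}X_{i,l}$ with $z_i=A^2$ and, conditionally on $\epsilon$, to $Z_i=\epsilon_iX_{i,j}$ with $z_i=A|\epsilon_i|$. With $\Sigma=\E[X_0^TX_0]$ and $\bar\epsilon=n^{-1}\sum_i\epsilon_i$, we obtain
\begin{align*}
\Gamma:=\max_{j,l}|\ip{X_{\cdot,j}}{X_{\cdot,l}}-\Sigma_{jl}|&=\OP(\rho_n),\\
\max_j|\ip{\epsilon}{X_{\cdot,j}}|\le A|\bar\epsilon|+A\nn{\epsilon}\,\OP(\rho_n)&=\OP(\rho_n),
\end{align*}
because $\bar\epsilon=\OP(n^{-1/2})$ and $\nn{\epsilon}=\OP(1)$ by (E4$'$). Also $T\le1+AB+\nn{\epsilon}=\OP(1)$.

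Since $|s_j^2-1|\le\Gamma$, all $s_j$ lie in $[1/2,2]$ with probability tending to one, and we restrict attention to this event. There $\Delta=\OP(\rho_n)$, $\|v\|_1\le2\|v\|_s$ for all $v$, and \eqref{harm} holds with any fixed integer $b>4B^2$. For $m=m_n$, Lemma~\ref{key} now gives
\begin{align*}
\E_{X_0}\big[|\hat f_n^{(m)}(X_0)-f_n(X_0)|^2\big]=v_m^T\Sigma v_m
&\le\nn{Xv_m}^2+\Gamma\|v_m\|_1^2\\
&\le\frac{T^2}{a\sqrt{\kappa H}}+\frac{5T}a\sqrt m\,\Delta+4T^2m\Gamma\\
&=\OP\big((\ln m)^{-1/2}+m\rho_n\big).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
By (P3) and (P4), $T=\OP(1)$ and each $\ip{\epsilon}{g_j}$ is $\mathcal N(0,\sigma^2/n)$-distributed. The Gaussian tail bound and a union bound give $\Delta=\OP(\sqrt{\ln(p_n)/n})$. Take $b=\lfloor\|\beta_n\|_1^2\rfloor+1$. By \eqref{window} and \eqref{harm}, $H$ exceeds a deterministic sequence tending to infinity, and $\sqrt{m_n}\,\Delta=o_P(1)$. Lemma~\ref{key} gives the claim.
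\end{proof}

\begin{rem}
As printed, the recursion in \citet[Eq.~(6.1)]{WR} lets the noise enter only the first update, unlike the algorithm \eqref{scheme} that it represents. Theorem~\ref{main} holds for this literal reading too. From the second iteration on, it is \eqref{scheme} with $\epsilon=0$ and with $v_1$ in place of $\beta$. Since $\nn{Xv_1}\le\|v_1\|_s\le\|\beta\|_s+\nn{Y}=\OP(1)$, the proof applies with $\Delta=0$ and a random $b=\OP(1)$.
\end{rem}

\end{document}
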